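# The capacity region of the bosonic broadcast channel with thermal noise and weak crosstalk: Holevo meets Wiener

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity region of a bosonic Gaussian broadcast channel with any number of single-mode receivers, provided that each receiver has noise above the quantum limit and that the channel vectors are sufficiently close to orthogonal. Such channels are not degraded. Successive MMSE precoding of coherent states is optimal among all quantum encodings.

## 1 Introduction

Forney [1] has explained why an MMSE estimator appears in the capacity-achieving scheme of Erez and Zamir [2]: it turns the channel into a backward channel whose error is independent of the observation. The same property underlies Costa's dirty-paper coding [3] and precoding for vector broadcast channels [4]. Weingarten, Steinberg and Shamai [5] showed that successive dirty-paper coding achieves the entire capacity region of the Gaussian vector broadcast channel.

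Much less is known when the channel is treated quantum-mechanically. The single-user capacity was found in [6]. The capacity region of the degraded two-user pure-loss channel was reduced to an entropy conjecture in [7], and the conjecture was recently proved [8]. For channels that are not degraded, Marton's inner bound [9] has a quantum version [10]. Pereg [11] has given a bosonic dirty-paper scheme, and has observed that its best coefficient need not be the classical MMSE coefficient. We know of no matching converse for a non-degraded bosonic broadcast channel with crosstalk.

In this paper we prove such a converse. It gives the whole capacity region for any number of single-mode receivers, with arbitrary entangled inputs and collective measurements at each receiver. We assume that every receiver has noise above the quantum limit, and that the Gram matrix of the channel vectors is sufficiently close to a given positive diagonal matrix.

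The classical converse cannot simply be carried over. It gives each receiver the messages that were encoded before its own. By Costa's theorem this is harmless classically, but here it gives rates outside the capacity region (Remark 2). Instead we replace each quantum receiver by a fictitious, noisier classical receiver, and show that the replacement is tight.

Auxiliary receivers go back to Sato [12]; see also Gohari and Nair [13]. Our use of the entropy power inequality follows Bergmans [14] and [5]. The one quantum inequality that we need is proved by comparing the first and second variations at a regularized extremizer through an interpolation inequality. That strategy is borrowed from [8]; see also [15].

## 2 Precoding for the bosonic broadcast channel

Let $\sigma_N(z)$ be the thermal state of mean photon number $N$, displaced by $z\in\mathbb C$. Its entropy in nats is $g(N)=(N+1)\log(N+1)-N\log N$. We write
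$$L(N)=\frac1{g'(N)}=\frac1{\log(1+1/N)} .$$
This is the logarithmic mean of $N$ and $N+1$. It satisfies $N<L(N)<N+1$ and $L'(N)>1$.

The transmitter has $m$ modes, and each of $K$ receivers has one. On a coherent input $x\in\mathbb C^m$, the output $B_i$ of receiver $i$ is in the state $\sigma_{N_i}(X_i)$, where $X=Hx$. Coherent states span a dense subspace of the trace class, so this determines each receiver's channel on all inputs.

A code of length $n$ assigns an arbitrary state of $nm$ modes to each $K$-tuple of independent uniform messages $M_1,\dots,M_K$. Its mean photon number, averaged over messages, must be at most $n\mathcal E$. Receiver $i$ estimates $M_i$ by any measurement on its $n$ modes. The capacity region is the closure of the set of rate vectors achievable with vanishing average error probability.

### 2.1 Meters and entropies

A passive network with a contraction matrix $C$ maps the coherent state $x$ to the coherent state $Cx$. Let $Z>0$ and $Z\ge FF^*$. If we apply the network $Z^{-1/2}F$, heterodyne its outputs and multiply by $Z^{1/2}$, then on a coherent input we observe $Fx+\mathcal{CN}(0,Z)$. We call this measurement a *meter* with *signal* $Fx$ and *noise covariance* $Z$. It is applied to each of the $n$ channel uses.

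On every input, the output law of a meter is determined by its signal and noise covariance. Linear functions of meters, with or without further independent Gaussian noise, may therefore be identified by their action on coherent states. The second moments of the output are the normally ordered second moments of the signal, plus $Z$. We need two more facts.

**(M1)** If $(Y,Y')$ is a meter, then on every input $h(Y\mid Y')$ is at least the corresponding conditional entropy of the noise. Here $Y'$ may be empty.

Indeed, subtract a linear function of $Y'$ from $Y$ to make the two noises independent, and whiten each. Given $Y'$, the vector $Y$ is then the heterodyne output of some state. By Lieb's theorem [16], the vacuum minimizes the entropy of such an output.

**(M2)** A meter with signal $X_i$ and noise variance at least $N_i+1$ can be simulated by heterodyning $B_i$ and adding noise.

We also use two classical results. Let $G$ be a random vector in $\mathbb C^n$ with divergence $D$ from $\gamma_v=\mathcal{CN}(0,vI)$.

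* *Talagrand's inequality* [17]: the quadratic Wasserstein distance satisfies $W_2(G,\gamma_v)^2\le vD$.
* *Föllmer's formula* (see [18]): $vD$ is the minimum of $\mathsf E\int_0^1|b_r|^2dr$ over all representations in law $G=W_1+\int_0^1b_r\,dr$. Here $W$ is a complex Brownian motion with $W_1\sim\gamma_v$, and $b$ is adapted to a filtration in which $W$ is Brownian.

### 2.2 Successive precoding and capacity

A *design* consists of an ordering of the users and zero-mean, jointly circular Gaussian variables $x\in\mathbb C^m$ and $U_1,\dots,U_K\in\mathbb C$, with all $I(U_i;U_{<i})$ finite. Here $U_{<i}$ denotes the variables that precede $U_i$. The rates of the design are
$$R_i^*=g(N_i+\operatorname{Var}X_i)-g\big(N_i+\operatorname{Var}(X_i\mid U_i)\big)-I(U_i;U_{<i}).\tag{1}$$
Let $\mathcal R$ be the closed convex hull of the boxes $\prod_i[0,\max(R_i^*,0)]$, over all designs with $\mathsf E|x|^2\le\mathcal E$.

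**Theorem 1 (Capacity region).** *Fix $K$, $\mathcal E>0$, $N_i>0$ and $0<\eta_i<N_i+1$. There is a $\delta>0$, depending only on these numbers, such that for every $m$ and every $K\times m$ matrix $H$ with*
$$\|HH^*-\operatorname{diag}(\eta_1,\dots,\eta_K)\|\le\delta,$$
*the capacity region is $\mathcal R$.*

The condition $\eta_i<N_i+1$ holds for every lossy network with $N_i>0$. Since $H$ has full row rank, each receiver can be addressed without sending any signal to the others, so none is a degraded version of another.

We first show that $\mathcal R$ is achievable. This is standard Marton coding. Give user $i$ iid codewords $U_i^n(M_i,l_i)$, where the index $l_i$ has rate slightly above $I(U_i;U_{<i})$. Choose $l_1,\dots,l_K$ in turn, each with probability proportional to the conditional density of the codewords already chosen, given $U_i^n(M_i,l_i)$.Draw $x^n$ from its conditional law given all the chosen codewords, and send that coherent state. If $|x^n|^2>n\mathcal E$, send the vacuum instead. By continuity we may assume $\mathsf E|x|^2<\mathcal E$, so this event has vanishing probability.

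The soft-covering lemma [19] says that a random codebook of rate above the mutual information induces the iid output law, up to vanishing expected total variation. Apply it for $i=1,\dots,K$ in turn. It shows that the joint law of codebook $i$, $l_i$ and $x^n$ is asymptotically the law in which $l_i$ is uniform and $x^n$ is drawn from its conditional law given $U_i^n(M_i,l_i)$.

Under that law, receiver $i$ sees a random code on a memoryless classical-quantum channel. Its Holevo information is the difference of the first two terms of (1), and below that rate $(M_i,l_i)$ can be decoded reliably [20]. Time-sharing completes the argument.

For the converse we need a particular family of designs. Its parameters are powers $p_i\in[0,2\eta_i\mathcal E]$, weights $\mu_i\in[\mu_-,\mu_+]$, and a Hermitian matrix $k$ with zero diagonal and $|k_{ij}|\le\varepsilon$, where
$$\mu_-=\min_i\frac{L(N_i)}{2\eta_i},\qquad \mu_+=\max_i\frac{2L(N_i+1+2\eta_i\mathcal E)}{\eta_i}.$$
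We will take $\varepsilon$ small and $\delta=\varepsilon^2$. All estimates are uniform over this compact parameter set.

Let $P=\operatorname{diag}(p_i)$, and let $U$ have covariance $\Sigma=P+PkP$. Let $k(r)$ be $k$ with the rows and columns for which $\mu_i\le r$ set to zero. Define
$$\Omega=\int_0^\infty k(r)\,(I+Pk(r))^{-1}dr,\qquad \ell_i=\frac{(\Omega U)_i}{\mu_i},\qquad q_i=\mathsf E|\ell_i|^2 .$$
Then $\Omega$ is Hermitian, $\Omega_{ij}=\min(\mu_i,\mu_j)k_{ij}+O(\varepsilon^2)$, and $q_i=O(\varepsilon^2)$. By the contraction principle, the equations
$$L_i=L(N_i+u_i),\qquad u_i=L_i^2q_i$$
have a unique solution with $u_i\le1$, and it is continuous in the parameters. Finally put
$$X_i=U_i+L_i\ell_i,\qquad\text{that is,}\qquad X=AU,\quad A=I+\operatorname{diag}(L_i/\mu_i)\,\Omega .$$
The input is $x=H^*\Lambda X$, where $\Lambda=(HH^*)^{-1}$, so its energy is $X^*\Lambda X$. Users are encoded in order of decreasing weight. Whenever the order matters, we number them so that $\mu_1\ge\dots\ge\mu_K$.

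The key property of these designs is a backward-channel representation. Suppose that all $p_i>0$, and let $\Sigma_j$ be the covariance of $U_{\le j}$. Since $P^{-1}-\Sigma^{-1}=k(I+Pk)^{-1}$, summation by parts gives $\Omega=\Omega_K$, where $\Omega_1=0$ and
$$\Omega_j=\Omega_{j-1}\oplus0+\mu_j\big(\Sigma_{j-1}^{-1}\oplus p_j^{-1}-\Sigma_j^{-1}\big)=O(\varepsilon).\tag{2}$$

Fix $t>0$ and put $F_j=I+t\Omega_j$, which is positive definite for small $\varepsilon$. Define vectors $Y^{(j)}=(Y_j',Y_j)\in\mathbb C^{j-1}\times\mathbb C$ by
$$Y^{(K)}=F_KU+\mathcal{CN}(0,\mu_KtF_K),\qquad Y^{(j-1)}=Y_j'+\mathcal{CN}\big(0,(\mu_{j-1}-\mu_j)tF_{j-1}\big),\tag{3}$$
with independent noises.

**Lemma 2 (Backward channel).** *Let $\tau=\mu_jt$.*

*(a) The conditional laws of $Y^{(j)}$ given $U_{\le j}$, of $Y_j'$ given $U_{<j}$, and of $Y_j$ given $U_j$ are respectively*
$$\mathcal{CN}(F_jU_{\le j},\tau F_j),\qquad \mathcal{CN}(F_{j-1}U_{<j},\tau F_{j-1}),\qquad \mathcal{CN}(U_j,\tau).$$

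*(b) $U_{<j}-Y_j'-Y_j-U_j$ is a Markov chain.*

*(c) $(\operatorname{Cov}Y_j')^{-1}\oplus(\operatorname{Var}Y_j)^{-1}-(\operatorname{Cov}Y^{(j)})^{-1}=(F_{j-1}^{-1}\oplus1-F_j^{-1})/\tau$.*

*Proof.* The first claim of (a) holds for $j=K$. Assume it for $j$. Completing the square gives
$$U_{\le j}=\Pi^{-1}Y^{(j)}/\tau+E,\qquad (\operatorname{Cov}Y^{(j)})^{-1}=F_j^{-1}/\tau-\Pi^{-1}/\tau^2,$$
where $\Pi=\Sigma_j^{-1}+F_j/\tau$ and $E\sim\mathcal{CN}(0,\Pi^{-1})$ is independent of $Y^{(j)}$. By (2),
$$\Pi=(\Sigma_{j-1}^{-1}+F_{j-1}/\tau)\oplus(p_j^{-1}+\tau^{-1}).$$
This proves (b).

Each block is the backward channel of the corresponding forward channel in (a). Together with the input covariance, it determines the joint law. This proves the rest of (a), and (3) then gives the first claim for $j-1$. Applying the inverse covariance formula to each block gives (c). ∎

In particular $\ell_i$ is independent of $U_i$. Thus $\operatorname{Var}(X_i\mid U_i)=u_i$ and $\operatorname{Var}X_i=p_i+u_i$.

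Each design yields an outer bound. We regard $X=Hx$, $U=A^{-1}X$ and $\ell_i$ as linear forms in $x$, and compare an arbitrary code with the design.

For an entropy, a mutual information or the expectation of a quadratic form, let $\Delta$ denote *its value under the code, divided by $n$, minus its value under the design*. Under the design, conditioning on $M_i$ means conditioning on $U_i$. Under the code, quadratic forms in $x$ are normally ordered and summed over the $n$ uses.

**Theorem 3 (Weighted-sum bound).** *Let $\Theta=\Omega A^{-1}$ and $\beta_i=1/L(N_i+u_i+p_i)$. If $\varepsilon$ is small enough, then every finite-energy code and every design in the above family satisfy*
$$\frac1n\sum_i\mu_iI(M_i;B_i)\le\sum_i\mu_iR_i^*+\Delta\big[X^*(\operatorname{diag}(\mu_i\beta_i)-\Theta)X\big].\tag{4}$$

We prove this in Section 2.3. To use it, we need designs for which the quadratic form in (4) is the transmitted energy.

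**Lemma 4 (Water-filling).** *If $\varepsilon$ is small enough, then for all $w_1,\dots,w_K>0$ there are a design in the family and a $\theta>0$ such that:*

* *$\operatorname{diag}(\mu_i\beta_i)-\Theta=\Lambda$;*
* *$\mathsf E\,X^*\Lambda X=\mathcal E$;*
* *$\mu_i\ge\theta w_i$, with equality if $p_i>0$.*

*Proof.* The matrix $\Theta$ is Hermitian and equals $\Omega+O(\varepsilon^2)$. The energy of a design is $\sum_i\pi_ip_i$, where $\pi_i=\operatorname{Re}[(I+kP)A^*\Lambda A]_{ii}$. Put $\lambda_i=\Lambda_{ii}+\Theta_{ii}$. Both $\pi_i$ and $\lambda_i$ are $1/\eta_i+O(\varepsilon)$.

Map $(p,\mu,k)$ to $(p',\mu',k')$ as follows. Let $p'$ and $\theta$ be the unique solution of
$$L(N_i+u_i+p_i')=\max\{L_i,\ \theta w_i/\lambda_i\},\qquad \sum_i\pi_ip_i'=\mathcal E .$$
Then put
$$\mu_i'=\lambda_iL(N_i+u_i+p_i'),\qquad k_{ij}'=k_{ij}-\frac{\Lambda_{ij}+\Theta_{ij}}{\min(\mu_i,\mu_j)}\quad(i\ne j).$$
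This map is continuous. We have $p_i'\le2\eta_i\mathcal E$, $\mu_-\le\mu_i'\le\mu_+$ and $k'_{ij}=O(\varepsilon^2)$, so it maps the parameter set into itself. By Brouwer's theorem it has a fixed point, and a fixed point has the stated properties. ∎

For the design of Lemma 4 the last term of (4) is nonpositive, because $H^*\Lambda H$ is a projection. Also $R_i^*\ge0$, with equality if $p_i=0$, because $I(U_i;U_{<i})=O(\varepsilon^2p_i)$. By Fano's inequality and Holevo's bound, every achievable rate vector therefore satisfies
$$\theta\sum_iw_iR_i\le\sum_i\mu_iR_i\le\sum_i\mu_iR_i^*=\theta\sum_iw_iR_i^* .$$
The set $\mathcal R$ is compact, convex and closed under decreasing any rate. Since $w$ was arbitrary, $R\in\mathcal R$. Thus Theorem 1 follows from Theorem 3. ∎

**Remark 1** (the Wiener estimator). Take $t=L_i/\mu_i$ in Lemma 2. Then $Y_i$ is $X_i$ plus classical Gaussian noise, and
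$$U_i=\alpha_iY_i+E_i,\qquad \alpha_i=\frac{p_i}{p_i+L(N_i+u_i)},$$
where $E_i$ is independent of $Y_i$ and of all earlier codewords. This is the condition that defines classical MMSE precoding. However, the variance of noise plus interference is $L(N_i+u_i)$, whereas a heterodyne receiver would see $N_i+u_i+1$.

**Remark 2** (known interference is not free). Classically, $R_i^*$ would equal $I(U_i;B_i\mid U_{<i})$. Put $\psi(v)=g(N_i+v)-\log(L_i-u_i+v)$. Since $L'>1$, this function increases strictly up to $v=u_i$ and then decreases strictly.

Let $v_1=\operatorname{Var}(X_i\mid U_{<i})$ and $v_2=\operatorname{Var}(X_i\mid U_{\le i})$. The Markov property in Remark 1 gives
$$I(U_i;B_i\mid U_{<i})-R_i^*=\psi(v_1)+\psi(u_i)-\psi(v_2)-\psi(u_i+p_i).$$
We have $v_2\le\min(v_1,u_i)$ and $\max(v_1,u_i)\le u_i+p_i$, so the right side is nonnegative. If $U_i$ is correlated with $U_{<i}$, then $p_i>0$ and $v_1<u_i+p_i$, so it is positive.

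For $K=2$ this happens in Lemma 4 whenever there is crosstalk and both users are active. The rates that would follow from Costa's theorem then lie strictly outside the capacity region.

### 2.3 Fictitious classical receivers

The proof of Theorem 3 rests on two lemmas. Let $\Phi$ be $n$ copies of the channel that maps the coherent state $z$ to $\sigma_N(\sqrt\eta\,z)$. Let $\Phi_t$ be $\Phi$ followed by a displacement by $t\in\mathbb C^n$, and let $\hat n$ be the total photon number.

**Lemma 5 (Quantum transport lemma).** *Let $N>0$, $0<\eta<N+1$ and $u>0$. For any random $T\in\mathbb C^n$ and any $n$-mode states $\omega_T$,*
$$D\big(\mathsf E\,\Phi_T(\omega_T)\,\big\|\,\sigma_{N+u}(0)^{\otimes n}\big)\le D(T\|\gamma_u)+\frac{\eta}{L(N+u)-u}\,\mathsf E\operatorname{tr}\omega_T\hat n .$$

The proof is given in Section 2.4.

For a meter $Y$, let $nD(Y)$ be the divergence of its law under the code from its iid law under the design. Let $\sqrt n\,d(Y)$ be the $W_2$ distance between these two laws. Define $D(Y\mid Y')$ and $D(B_i)$ similarly. If $C$ is the design covariance of $Y$, then
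$$\Delta h(Y)=\Delta[Y^*C^{-1}Y]-D(Y),\qquad \Delta S(B_i)=\beta_i\Delta|X_i|^2-D(B_i).\tag{5}$$
Adding independent noise does not increase $d$, and $d(FY)\le\|F\|\,d(Y)$. The next lemma is a variant of the entropy-cost inequality of [21].

**Lemma 6 (Smoothing lemma).** *Suppose that under the design $Y$ and $G$ are independent, with $G\sim\gamma_v$. Let $Z\sim\gamma_v$ be independent of everything else. Then for $0<s<1$,*
$$D(Y+G)\le\frac1{1-s}\Big(\sqrt{D(G\mid Y)}+d(Y+\sqrt s\,Z)/\sqrt v\Big)^2 .$$

*Proof.* Given $Y$, write $G=W_1+\int_0^1b$ with the optimal drift in Föllmer's formula. Then $W$ is independent of $Y$. At time $s$, use fresh randomness to write $Y+W_s=V+e$, where $V$ has the design law and $\mathsf E|e|^2=n\,d(Y+\sqrt sZ)^2$. Then
$$Y+G=V+(W_1-W_s)+\int_s^1\Big(b_r+\frac{e+\int_0^sb}{1-s}\Big)dr .$$
The $L^2$ norm of the new drift is at most
$$\|b\|_{[s,1]}+\frac{\|e\|+\sqrt s\,\|b\|_{[0,s]}}{\sqrt{1-s}}\le\frac{\|b\|_{[0,1]}+\|e\|}{\sqrt{1-s}} .$$
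Now apply Föllmer's formula on $[s,1]$, conditionally on $V$. ∎

We now prove Theorem 3. By continuity we may assume that all $p_i>0$. We will choose a large constant $\tau_0$, then a large $t$, and finally a small $\varepsilon$.

In steps 1–3 we fix a user and drop the index $i$. Put $\tau_1=\mu t$. For $\tau\in\{\tau_0,\tau_1\}$, let $V_\tau$ have signal $U+\tau\ell$, and let the noises have covariances $\min(\tau,\tau')-\tau\tau'q$.

If $\tau_1>\tau_0>\eta$, then the condition for $(V_{\tau_0},V_{\tau_1})$ to be a meter holds strictly at $\varepsilon=0$, and hence holds for small $\varepsilon$. Under the design, $V_\tau-U$ is distributed as a standard complex Brownian motion at time $\tau$, independent of $U$.

**1. From the quantum receiver to a meter.** Put $a=L/\tau_0$, $u'=L^2/\tau_0$ and $N'=N+u-u'$. Fix $\eta'\in(\eta,N+1)$. Take $\tau_0\ge N+2$ so large that at $\varepsilon=0$,
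$$N'>0,\qquad \eta'<N'+1,\qquad \eta\,(1/\tau_0+1/\eta')<1 .$$
For small $\varepsilon$ there is then a passive network with the two output amplitudes
$$\frac{U+\tau_0\ell}{\sqrt{\tau_0-\tau_0^2q}}\qquad\text{and}\qquad\frac{(1-a)U}{\sqrt{\eta'}} .$$

Heterodyne the first output to obtain $V_{\tau_0}$. Pass the second through the channel with parameters $(\eta',N')$, and displace it by $T=aV_{\tau_0}$. The noise in $T$ has variance $u'-u$. On a coherent input the average result is therefore $\sigma_N(U+L\ell)=\sigma_N(X)$. Hence this procedure produces $B$ on every input.

Apply Lemma 5, with parameters $(\eta',N',u')$, to each value of the message $M$. Since $L(N'+u')-u'=L(1-a)$, its last term is the expectation of $(1/L-1/\tau_0)|U|^2$. Expand both divergences into entropies and second moments, and use
$$\frac{|U+L\ell|^2}{L}-\frac{|U+\tau_0\ell|^2}{\tau_0}=\Big(\frac1L-\frac1{\tau_0}\Big)|U|^2+(L-\tau_0)|\ell|^2 .$$
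The terms in $|U|^2$ cancel, and we obtain
$$\Delta S(B\mid M)\ge\Delta h(V_{\tau_0}\mid M)+(L-\tau_0)\,\Delta|\ell|^2.\tag{6}$$

**2. From this meter to a noisier one.** Let $G=V_{\tau_1}-V_{\tau_0}$, $v=\tau_1-\tau_0$ and $e=D(G\mid V_{\tau_0})$. By the chain rule,
$$h(V_{\tau_0}\mid M)-h(V_{\tau_1}\mid M)=h(V_{\tau_0}\mid V_{\tau_1},M)-h(G\mid V_{\tau_0},M).$$
The design value of the first term on the right is $\log(\pi\mathrm e\,\tau_0v/\tau_1)$. This is also the conditional entropy of the noise, so by (M1) its deviation $\Delta$ is nonnegative.

The signal of $G$ is $v\ell$. By (5), the deviation of the second term is at most $\Delta h(G\mid V_{\tau_0})=v\Delta|\ell|^2-e$. Together with (6), this gives
$$\Delta S(B\mid M)\ge\Delta h(V_{\tau_1}\mid M)+(L-\tau_1)\,\Delta|\ell|^2+e.\tag{7}$$

**3. A first bound on non-Gaussianity.** Put $\kappa=(\tau_0-L)/v$. The variable $V'=V_{\tau_0}-\kappa G$ has signal $X$ and noise variance $\tau_0+\kappa^2v-u\ge N+1$. By (M2) and data processing, $D(V')\le D(B)$.

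Let $Z\sim\gamma_v$ be independent. Talagrand's inequality, applied to $V'$ and to $G$ given $V_{\tau_0}$, yields
$$d(V_{\tau_0}+\kappa Z)\le\sqrt{(p+\tau_0+\kappa^2v)\,D(B)}+\kappa\sqrt{ve}.$$
Apply Lemma 6 with $s=\kappa^2$. As $t\to\infty$ we have $v\to\infty$ and $\kappa\to0$. So for a sufficiently large fixed $t$,
$$D(V_{\tau_1})\le\tfrac32e+D(B).\tag{8}$$

**4. Using the independence of the messages.** We also require $\mu_-t>\max_i\eta_i$. Then for small $\varepsilon$, (3) defines meters. The signal of $Y^{(j)}$ consists of the first $j$ components of $F_KU$. By Lemma 2(a), $Y_j$ is the meter $V_{\tau_1}$ of user $j$.

Put $H_j=\Delta h(Y^{(j)}\mid M_{\le j})$. The noise added in (3) has covariance proportional to the design covariance of $Y_j'$ given $U_{<j}$. The entropy power inequality and the concavity of the logarithm therefore give
$$\mu_{j-1}H_{j-1}\ge\mu_j\,\Delta h(Y_j'\mid M_{<j}).$$

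Next, by data processing,
$$h(Y_j'\mid M_{<j})+h(Y_j\mid M_j)-h(Y^{(j)}\mid M_{\le j})+I(M_{<j};M_j)=I(M_{<j},Y_j';M_j,Y_j)\ge I(Y_j';Y_j).$$
Under the code, $I(M_{<j};M_j)=0$. Under the design, equality holds by Lemma 2(b). Hence
$$\mu_{j-1}H_{j-1}+\mu_j\Delta h(Y_j\mid M_j)\ge\mu_j\big[H_j+I(U_j;U_{<j})+\Delta I(Y_j';Y_j)\big].$$

Put $c_j=D(Y_j\mid Y_j')$, so that $c_1=D(Y_1)$. By (5) and Lemma 2(c),
$$\mu_j\Delta I(Y_j';Y_j)=\mu_j\big(c_j-D(Y_j)\big)+t^{-1}\Delta\big[Y^{(j)*}(F_{j-1}^{-1}\oplus1-F_j^{-1})Y^{(j)}\big].$$
Only the signals contribute to the last term. When we sum over $j$, these terms telescope to
$$t^{-1}\Delta[U^*(F_K^2-F_K)U]=\Delta[U^*(\Omega+t\Omega^2)U].$$
Also $H_K\ge0$ by (M1). Thus
$$\sum_j\mu_j\Delta h(Y_j\mid M_j)\ge\Delta[U^*(\Omega+t\Omega^2)U]+\sum_j\mu_j\big[I(U_j;U_{<j})+c_j-D(Y_j)\big].\tag{9}$$

**5. A second bound on non-Gaussianity.** Write $Y_j=r_jY_j'+G_j$, where $G_j$ is independent of $Y_j'$ under the design and has variance $v_j$. Then $r_j=O(\varepsilon)$, and $v_j$ is bounded above and away from zero.

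Let $\rho$ bound the norms of the noise covariances of all the $Y^{(j)}$. Let $\tilde Y_j$ be the meter with the signal of $Y^{(j)}$ and noise covariance $5^j\rho I$. It is $Y^{(j)}$ plus independent noise of covariance at least $4\cdot5^{j-1}\rho I$.

Replace $G_j$ by an independent Gaussian variable. By Talagrand's inequality, this moves the law by at most $\sqrt{nv_jc_j}$ in $W_2$. It turns $\tilde Y_j$ into $(\tilde Y_{j-1},r_j\tilde Y_{j-1})$ plus independent Gaussian noise. There is enough noise for this because the map $y\mapsto(y,r_jy)$ has norm at most 2. The design has the same representation, so
$$d(\tilde Y_j)\le\sqrt{v_jc_j}+2\,d(\tilde Y_{j-1}).$$
It follows that $d(\tilde Y_j)^2=O(1)\sum_{i\le j}c_i$.

For small $\varepsilon$, the variable $r_jY_j'+\mathcal{CN}(0,v_j/5)$ is $r_j\tilde Y_{j-1}$ plus independent noise. Lemma 6 with $s=1/5$ now gives
$$D(Y_j)\le\tfrac32c_j+O(\varepsilon^2)\sum_{i<j}c_i.\tag{10}$$

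Averaging (8) and (10), we find that for small $\varepsilon$,
$$\sum_j\mu_jD(Y_j)\le\sum_j\mu_j\big[e_j+c_j+D(B_j)\big].\tag{11}$$
Finally, $\sum_j\mu_j\cdot\mu_jt\,|\ell_j|^2=t\,U^*\Omega^2U$, and
$$U^*\Omega U+\sum_j\mu_jL_j|\ell_j|^2=X^*\Theta X .$$
So (7), (9) and (11) combine to give
$$\sum_j\mu_j\Delta S(B_j\mid M_j)\ge\Delta[X^*\Theta X]+\sum_j\mu_j\big[I(U_j;U_{<j})-D(B_j)\big].$$
Subtracting this from $\sum_j\mu_j\Delta S(B_j)$, as given by (5), proves (4). ∎

### 2.4 The quantum transport lemma

It remains to prove Lemma 5. The notation of this section is local. Put
$$\beta=\frac1{L(N+u)},\qquad \nu=\frac1\beta-u>0,\qquad \sigma=\sigma_{N+u}(0)^{\otimes n},$$
so that $-\log\sigma=\beta\hat n+\text{const}$. On $[0,1]$ define
$$W(s)=\frac{(N+u+1)e^{-\beta s}-u}{N+1}.$$
This function is positive, strictly decreasing and log-concave, and $W(0)=1$. Let
$$f(x)=\int_0^1W(s)e^{-sx}ds,\qquad f_0(x)=\int_0^1e^{-sx}ds,\qquad \mu=f(0)=\frac{\nu}{N+1}<1 .$$

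**Lemma 7 (Interpolation).** *There is a $b\in[0,1-\mu]$ such that for all real $x$,*
$$\frac1{f(x)}\le\frac1{f_0(x)}+\frac1\mu-\frac1{1-b+be^x}.$$

*Proof.* Take $b=\mu^{-2}\int sW-\frac12$, so that the two sides agree to first order at $x=0$. Put $I(s)=\mu^{-1}\int_0^sW$. Log-concavity gives $W(s+r)\le W(s)W(r)$, and hence $1-I\le W$.

Since $W\le1$, we have $b\ge0$. Since $\int sW=\mu\int(1-I)\le\mu^2$, we have $b\le\frac12$. Since $W$ decreases, $\int sW\le\mu/2$, so $b\le(1-\mu)/(2\mu)$. The last two bounds together give $b\le1-\mu$.

Multiply the right side minus the left side by $f(x)f_0(x)(b+(1-b)e^{-x})$. The result is $\int_0^3e^{-sx}\phi(s)\,ds$, where for $0\le s\le1$,
$$\begin{aligned}\phi(s)&=b\,(I(s)+W(s)-1)\ge0,\\ \phi(1+s)&=b+(1-2b-\mu)I(s)-(1-b)(1-W(s)),\\ \phi(2+s)&=(1-b-\mu)(1-I(s))\ge0.\end{aligned}$$
The middle piece starts at $b\ge0$, and its derivative divided by $W$ is decreasing. Thus $\phi$ is nonpositive on one interval and nonnegative outside it.

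By the choice of $b$, $\int\phi=\int s\phi=0$. We may therefore subtract from the convex function $e^{-sx}$ the affine function that agrees with it at the ends of that interval. The integrand is then nonnegative. ∎

We now prove Lemma 5. It suffices to do so with a factor $\kappa\in(0,1)$ on the left, and for states supported on the finite-dimensional space $\mathcal F$ with at most $k_0$ photons. Indeed, we may compress a general $\omega_t$ to $\mathcal F$ and put the missing mass on the vacuum. This does not increase the energy, and the divergence is lower semicontinuous as $k_0\to\infty$.

Describe an ensemble with $D(p\|\gamma_u)<\infty$ by the matrix-valued density $\rho(t)=p(t)\omega_t$, and put $B=\int\Phi_t(\rho(t))\,dt$. We must show that
$$J(\rho)=\kappa D(B\|\sigma)-D(p\|\gamma_u)-\frac\eta\nu\int\operatorname{tr}\rho\,\hat n\le0 .$$

**1. A maximizer exists.** Define $u_1>0$ by $1/u_1=1/u-\kappa\beta$. Then $J$ equals $-\kappa S(B)-D(p\|\gamma_{u_1})$ plus a linear functional of $\rho$ with coefficients of size $O(1+|t|)$.

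Along a maximizing sequence, $D(p\|\gamma_{u_1})$ and the second moments of $p$ are therefore bounded. So a subsequence converges weakly in $L^1$. The states $B$ and the linear term then converge, and both $S$ and $D$ are lower semicontinuous. Hence the limit is a maximizer, which we denote by $\rho$ from now on.

**2. The maximizer is regular.** The channel $\Phi$ is an attenuator of transmissivity $\tau=\eta/(N+1)<1$, followed by a quantum-limited amplifier. Let $a_1,\dots,a_n$ be the annihilation operators. The attenuator has Kraus operators $(1-\tau)^{|r|/2}\tau^{\hat n/2}a^r/\sqrt{r!}$, indexed by multi-indices $r$. Right multiplication by $a_i$ takes each of them to a multiple of another. Hence
$$\Phi(a_i\omega a_i^*)\le C\,\Phi(\omega)\qquad\text{for all }\omega\ge0\text{ on }\mathcal F.\tag{12}$$

Iterating (12) until only the vacuum is left gives $\Phi(\omega_t)\ge c(t)\sigma_N(0)^{\otimes n}$ with $c(t)>0$. So $B$ dominates a multiple of a mixture of boundedly displaced thermal states. Since the logarithm is operator monotone and operator concave, $0\le-\log B\le C(1+\hat n)$ as quadratic forms.

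Put $Q=\log B-\log\sigma$, and define matrices $Q_t$ on $\mathcal F$ by $\operatorname{tr}Q_tX=\operatorname{tr}Q\Phi_t(X)$. For any other ensemble,
$$J(\rho')=\kappa D(B'\|B)+J_0(\rho'),\qquad J_0(\rho')=\int\operatorname{tr}\rho'\Big(\kappa Q_t-\frac\eta\nu\hat n\Big)-D(p'\|\gamma_u).$$
Thus $\rho$ also maximizes $J_0$.

Let $E(t)$ be the largest eigenvalue of $\kappa Q_t-\eta\hat n/\nu$, and put $R_t=E(t)-\kappa Q_t+\eta\hat n/\nu\ge0$. By the Gibbs variational principle, $p\propto\gamma_ue^{E}$ and $R_t\omega_t=0$ almost everywhere. Since $E(t)\le\kappa\beta|t|^2+O(1+|t|)$, the density $p$ has Gaussian tails. In particular, $B$ has photon-number moments of all orders.

The inequality $J(\rho')\le J(\rho)$ now reads
$$\kappa D(B'\|B)\le D(p'\|p)+\int\operatorname{tr}\rho'R .\tag{13}$$

**3. The second variation.** Work in an eigenbasis of $B$, with eigenvalues $\lambda_j>0$. Put $x_{jk}=\log(\lambda_k/\lambda_j)$, and for a positive function $F$ define
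$$\|Y\|_F^2=\sum_{j,k}\frac{|Y_{jk}|^2}{\lambda_kF(x_{jk})}.$$
The choice $F=f_0$ gives the Kubo–Mori norm, which is invariant under adjoints. If states $B_\epsilon$ satisfy $B_\epsilon=B+\epsilon Y+O(\epsilon^2)$, then
$$\liminf_{\epsilon\to0}\epsilon^{-2}D(B_\epsilon\|B)\ge\tfrac12\|Y\|_{f_0}^2.\tag{14}$$
This follows from the finite-dimensional Taylor formula by data processing: keep a finite block of eigenvectors, lump the rest into one level, and let the block grow.

Let $\psi_t=\omega_t^{1/2}$. For a square-integrable matrix-valued function $v$, put
$$w(v)=\mathsf E\,\Phi_T(v_T\psi_T),\quad s_t=\operatorname{tr}\psi_tv_t,\quad\|v\|^2=\mathsf E\operatorname{tr}v^*v,\quad q(v)=\mathsf E\operatorname{tr}v^*Rv .$$
We claim the following three bounds, the last for bounded $v$:
$$\|w(v)\|_1^2\le\|v\|^2,\qquad \|w(s\psi)\|_{e^{-x}}^2\le\mathsf E|s|^2,\qquad \kappa\|w(v)\|_{f_0}^2\le q(v)+\mathsf E|s|^2.\tag{15}$$

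The Cauchy–Schwarz and Kadison inequalities give $|\operatorname{tr}Y^*w(v)|^2\le\|v\|^2\operatorname{tr}BY^*Y$ for all bounded $Y$. This is the first bound. The second is the first bound applied to $w(s\psi)^*=w(\bar s\psi)$.

For the third, substitute $\rho'\propto p\,(\psi+\epsilon v)(\psi+\epsilon v)^*$ in (13), and use (14). With $w=w(v)$, this gives
$$\tfrac\kappa2\big[\|w+w^*\|_{f_0}^2-(2\operatorname{Re}\mathsf Es)^2\big]\le\tfrac12\operatorname{Var}(2\operatorname{Re}s)+q(v).$$
Add the same inequality for $\mathrm iv$, and use $\kappa<1$.

Now Lemma 7 implies that for all complex numbers $y$ and $y_1$,
$$\frac{|y|^2}{f(x)}\le\frac{|y|^2}{f_0(x)}+\frac{|y-\mu y_1|^2}{\mu}+(1-b-\mu+be^x)|y_1|^2 .$$
Apply this to the entries of $w(v)$ and $w(s\psi)$, divide by $\lambda_k$, and sum. We have $\|v-\mu s\psi\|^2=\|v\|^2-(2\mu-\mu^2)\mathsf E|s|^2$ and $\mathsf E|s|^2\le\|v\|^2$. So (15) gives
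$$\kappa\|w(v)\|_f^2\le q(v)+\Big(\frac1\mu-c\Big)\|v\|^2,\qquad c=(1-\kappa)\Big(\frac1\mu-1\Big)>0.\tag{16}$$

**4. The first variation.** Fix a mode, with annihilation operator $a$ and coordinate $T_i$. For finite matrices $X$,
$$\Phi_t([a^*,X])=\sqrt\eta\,[a^*,\Phi_t(X)],\qquad (N+1)a\Phi_t(X)-N\Phi_t(X)a=\Phi_t\big((\sqrt\eta\,a+t_i)X\big).\tag{17}$$
Both identities are checked directly on coherent states. They extend to matrix units by comparing Taylor coefficients.

Take $v=\sqrt\eta\,a\psi$, $w=w(v)$ and $z=w(T_i\psi)$. Define
$$\Xi(Y)=\sum_{j,k}(x_{jk}+\beta)\,\overline{a_{jk}}\,Y_{jk}.$$

For $Y=w$ and $Y=z$ this series converges absolutely. Indeed, by (12), (15) and Cauchy–Schwarz, the $k$th row and column of $Y$ have norm $O(\sqrt{\lambda_k})$. Since $B$ has all moments, $\langle k|\hat n|k\rangle=O(\lambda_k^{-1/4})$, and the ordered eigenvalues decay faster than any power. Rearranging the series gives $\Xi(Y)=\operatorname{tr}Q[a^*,Y]$.

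Since $R\omega=0$, we have $\operatorname{tr}R\,a\omega a^*=-\operatorname{tr}R[a^*,a\omega]$. This commutator is traceless and supported on $\mathcal F$. Inserting the definition of $R$ and using (17), we obtain
$$\kappa\,\Xi(w)=\frac{q(v)}\eta+\frac{\|v\|^2}\nu.\tag{18}$$

Next, $J_0$ is stationary under a dilation of the coordinate $T_i$ that keeps the attached states. With $\theta=\mathsf E|T_i|^2$, this gives
$$\kappa\operatorname{Re}\Xi(z)=\theta/u-1.\tag{19}$$

Define matrices $\tilde a$ and $y$ by
$$\tilde a_{jk}=\lambda_kf_0(x_{jk})a_{jk},\qquad y_{jk}=(N+1)\lambda_kf(x_{jk})(x_{jk}+\beta)a_{jk}.$$
Then $V=\|\tilde a\|_{f_0}^2$ is finite, and $\Xi(\tilde a)=\beta V-1$ because $[a,a^*]=1$. Direct integration shows that
$$(N+1)(x+\beta)f(x)=N+1-Ne^{-x}-u\beta f_0(x).$$
By (17), $w+z=(N+1)aB-NBa$, and therefore
$$w+z=y+u\beta\,\tilde a.\tag{20}$$
In particular, $\Xi(y)=\|y\|_f^2/(N+1)$ is finite.

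**5. Tilting and translating.** For $\zeta\in\{1,\mathrm i\}$, tilt $p$ by $\exp(2\epsilon\operatorname{Re}\bar\zeta t_i)$ and normalize. Then translate the coordinate $t_i$ by $d=-\epsilon u\zeta$, keeping the attached states.

The tilt changes $J$ by $\kappa D(B_\epsilon\|B)-D(p_\epsilon\|p)$. The translation preserves $S(B_\epsilon)$ and $h(p_\epsilon)$, so it changes $J$ by
$$2\operatorname{Re}\big(\bar d\;\mathsf E_\epsilon[\kappa\beta\xi-T_i/u]\big)+(\kappa\beta-1/u)|d|^2,\qquad \xi=\operatorname{tr}a\Phi_T(\omega_T).$$
The expectation vanishes at $\epsilon=0$, by maximality.

The total change is nonpositive. Take its terms of order $\epsilon^2$, using (14) and $\kappa<1$, and average over the two values of $\zeta$. This gives
$$\kappa\|z\|_{f_0}^2-2\kappa\beta u\operatorname{Re}\mathsf E[\bar T_i\xi]+\theta+\kappa\beta u^2-u\le0 .$$
The first two terms equal $\kappa\|z-\beta u\tilde a\|_{f_0}^2-\kappa\beta^2u^2V$. Hence $\kappa\beta u(\beta V-1)\ge\theta/u-1$. By (19) and (20), this says that $\Xi(w)\ge\Xi(y)$.

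Now $(N+1)\Xi(w)$ is the inner product of $y$ and $w$ associated with $\|\cdot\|_f$. Thus
$$2\,\Xi(w)\le\Xi(y)+\frac{\|w\|_f^2}{N+1},\qquad\text{so}\qquad \Xi(w)\le\frac{\|w\|_f^2}{N+1}.$$
Combining this with (16) and (18), and recalling that $(N+1)\mu=\nu$, we get
$$\frac{q(v)}\eta+\frac{\|v\|^2}\nu\le\frac{q(v)}{N+1}+\frac{\|v\|^2}\nu-\frac{c\,\|v\|^2}{N+1}.$$
Since $\eta<N+1$, it follows that $v=0$.

This holds for every mode, so almost every $\omega_t$ is the vacuum. Then $B$ and $\sigma$ are the images of $p$ and $\gamma_u$ under the same channel, and $J(\rho)\le0$ by data processing. This proves Lemma 5, and with it Theorems 3 and 1. ∎

**Remark 3** (many transmit modes). The threshold $\delta$ does not depend on $m$. Suppose that the entries of $H$ are independent, with those in row $i$ distributed as $\mathcal{CN}(0,\eta_i/m)$. Then $HH^*\to\operatorname{diag}(\eta_i)$ as $m\to\infty$. For fixed $K$, noise levels and energy, Theorem 1 therefore gives the exact capacity region of the realized channel with probability tending to one.

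**Remark 4** (what remains open). We have not computed an explicit value of $\delta$. Weak crosstalk is used to construct the meters, in (10) and in Lemma 4. Positive noise is used in (6), where part of a receiver's noise is supplied by its fictitious meter. Our proof does not cover strong crosstalk, pure loss ($N_i=0$) or multimode receivers.
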